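\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Extended Deep Submodular Functions from One Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An Extended Deep Submodular Function (EDSF) is a minimum of finitely many Deep Submodular Functions (DSFs). Hosseini, Jamshidi, Noormousavi, Jafari Siavoshani and Omidvar proved that the EDSFs are exactly the monotone set functions. They gave a polymatroid argument for submodular functions and a case analysis for general monotone functions, each with a truncation unit for every subset. We derive the theorem from one inequality, which writes a monotone set function as a minimum of affine functions with non-negative coefficients. The proof needs no non-linear activation, no case analysis, no normalization and no outside result. Both earlier constructions follow from the same inequality. If biases are forbidden, one truncation unit, shared by the whole network, suffices for every normalized monotone function.
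\end{abstract}

\section{Introduction}

Monotone set functions describe quantities that cannot drop when items are added, such as the area covered by a group of sensors or the value of a bundle of goods. To learn such a quantity from data, it is convenient to have a network that is monotone by design and that excludes no monotone target.

Deep Submodular Functions (DSFs) \cite{dolhansky,bilmes}, which are networks with non-negative weights and non-decreasing concave activations, meet the first requirement. They fail the second, even for submodular targets \cite{bilmes}. In \cite{hosseini}, the authors take the minimum of several DSFs, which we call the \emph{branches}, and name the result an Extended Deep Submodular Function (EDSF). Their main theorem states that the EDSFs are precisely the monotone set functions.

In this paper, we give a simpler proof of that theorem. The simplification comes from noticing that the concave activations are not needed at all: the final minimum supplies all the non-linearity. With affine branches there is no gadget to build or evaluate, and the verification takes one line.

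Section~\ref{sec:back} fixes the definitions. Section~\ref{sec:edsf} contains the proof, followed by its version for networks without biases. Section~\ref{sec:disc} compares it with the earlier proofs and shows which ingredients cannot be removed.

\subsection{Related Works}

The closest work is \cite{hosseini} itself, whose results we number as in the arXiv version of September 2024. Its Theorem~3.9 treats submodular functions through polymatroids. Its Theorem~3.11 treats normalized monotone functions directly, and this is the simplest earlier proof known to us. From it we keep the plan of using one branch for each subset $B$ and charging for elements outside $B$.

The formula we use has classical ancestors, and we claim only its use to simplify this theorem. It is a one-sided form of McShane's formula $\inf_y\{f(y)+L\,d(x,y)\}$ for Lipschitz functions \cite{mcshane}, with $|A\setminus B|$ in the role of the distance. In \cite{nwf,nw}, the authors bound a monotone submodular function by affine functions, one tight at each subset. The optimality cuts of \cite{laporte} apply the same principle to general functions of binary variables, with coefficients of both signs.

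Other works decompose set functions into different pieces. In possibility theory, it is known that a normalized monotone set function is a minimum of functions of the form $A\mapsto\max_{j\in A}\pi_j$; see \cite{dubois} and the references there. The authors in \cite{llerena} write every cooperative game as a maximum of convex games. Monotone functions are also modeled by the max--min networks of \cite{sill} and by the networks of \cite{weissteiner}, neither of which is concave in general. None of these results is used in our proof.

\section{Background}
\label{sec:back}

Throughout, $S$ is a finite set with $n$ elements and $\mathbb{R}^+=[0,\infty)$. We use the definitions of \cite{hosseini}.

\begin{definition}[Monotone Set Function]
A function $f:2^S\to\mathbb{R}^+$ is \emph{monotone} if $f(A)\le f(B)$ whenever $A\subseteq B$. It is \emph{normalized} if $f(\emptyset)=0$.
\end{definition}

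\begin{definition}[Modular and Submodular Functions]
Weights $w_j\ge0$, $j\in S$, define the \emph{modular} function $w(A)=\sum_{j\in A}w_j$. A function $f$ is \emph{submodular} if $f(A\cup\{j\})-f(A)\ge f(B\cup\{j\})-f(B)$ whenever $A\subseteq B$ and $j\notin B$.
\end{definition}

\begin{definition}[Deep Submodular Function]
\label{def:dsf}
A \emph{DSF} is the set function computed at an output node of a layered network of the following kind. A node of the first layer computes $\phi(m(A))$ with $m$ modular. A node of a later layer computes
\begin{equation}
\phi\Big(\sum_u a_u\psi_u(A)\Big)+b,
\end{equation}
where the $\psi_u$ are the nodes of the preceding layer, and the weights $a_u$ and the bias $b$ are non-negative. Each node has its own activation $\phi:\mathbb{R}^+\to\mathbb{R}^+$, which is non-decreasing and concave with $\phi(0)=0$.
\end{definition}

\section{Extended Deep Submodular Functions}
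\label{sec:edsf}

\subsection{Architecture and Main Theorem}

\begin{definition}[Extended Deep Submodular Function]
An \emph{EDSF} is the pointwise minimum of a finite, non-empty family of DSFs.
\end{definition}

The idea is to bound $f(A)$ by starting from $A\cap B$ and paying for each missing element of $A$ separately.

\begin{theorem}[{\cite[Theorem 3.2]{hosseini}}]
\label{thm:main}
A function $f:2^S\to\mathbb{R}^+$ is monotone if and only if it is an EDSF. In particular, every monotone submodular function is an EDSF.
\end{theorem}

\begin{proof}
Let $f$ be monotone. Choose $w_j\ge0$ such that adding $j$ to a set never raises $f$ by more than $w_j$; for example, $w_j=f(S)$. For any $A,B\subseteq S$, adding the elements of $A\setminus B$ to $A\cap B$ one at a time, and then using monotonicity, gives
\begin{equation}
\label{eq:key}
f(A)\;\le\; f(A\cap B)+w(A\setminus B)\;\le\; f(B)+w(A\setminus B),
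\end{equation}
with equality throughout when $B=A$. Hence
\begin{equation}
\label{eq:rep}
f(A)=\min_{B\subseteq S}\big\{f(B)+w(A\setminus B)\big\}.
\end{equation}
For fixed $B$, the expression in braces is a modular function of $A$ plus the bias $f(B)\ge 0$, which is a two-layer DSF with identity activations. So $f$ is an EDSF.

Conversely, an EDSF is built from modular functions by non-negative linear combinations, non-decreasing activations, addition of biases and a minimum. Modular functions are monotone, and each of these operations preserves monotonicity.
\end{proof}

The proof of the main theorem is now complete. The rest of this section draws consequences from it.

\subsection{Networks without Biases}

Biases are part of the definition of a DSF in \cite[Definition~2.6]{hosseini}, but the constructions there do not use them. Our proof loses nothing in this respect, because one unit can stand in for all the biases.

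\begin{corollary}
\label{cor:nobias}
A function is a minimum of finitely many DSFs with zero biases if and only if it is normalized and monotone. For such an $f$, with $w$ as above,
\begin{equation}
\label{eq:nobias}
f(A)=\min_{B\subseteq S}\big\{f(B)\min\{|A|,1\}+w(A\setminus B)\big\}.
\end{equation}
\end{corollary}

\begin{proof}
Equation~\eqref{eq:nobias} is \eqref{eq:rep} for $A\ne\emptyset$, and reads $0=0$ for $A=\emptyset$. Each branch is a non-negative combination of the two first-layer nodes $\min\{|A|,1\}$ and $w(A\setminus B)$. Conversely, a minimum of DSFs is monotone, and without biases every node vanishes at $\emptyset$.
\end{proof}

Inequality~\eqref{eq:key} also proves, in one step, the two identities that receive separate proofs in \cite{hosseini}.

\begin{corollary}[{\cite[Theorems 3.9 and 3.11]{hosseini}}]
\label{cor:old}
Let $f$ be normalized and monotone. Then
\begin{equation}
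\label{eq:old}
f(A)=\min_{B\subseteq S}\big\{f(B)\min\{|A\cap B|,1\}+w(A\setminus B)\big\}
\end{equation}
holds with $w_j=f(S)$. If $f$ is submodular, it also holds with $w_j=f(\{j\})$.
\end{corollary}

\begin{proof}
Both choices of $w$ are allowed in \eqref{eq:key}, since for submodular $f$ the gain of $j$ is largest at $\emptyset$. As $f$ is normalized and monotone, $f(A\cap B)\le f(B)\min\{|A\cap B|,1\}\le f(B)$. So the expression in braces lies between the second and third terms of \eqref{eq:key}. It is therefore at least $f(A)$, with equality when $B=A$.
\end{proof}

\subsection{Concavity of the Representation}

On a real input vector $\mathbf{x}\succeq0$, the network \eqref{eq:rep} computes
\begin{equation}
F(\mathbf{x})=\min_{B\subseteq S}\Big\{f(B)+\sum_{j\notin B}w_jx_j\Big\}.
\end{equation}
This is a minimum of affine functions. Thus $F$ is a concave extension of $f$, and no theorem on the concavity of DSFs is needed to see it.

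\section{Discussion}
\label{sec:disc}

Table~\ref{tab:compare} sets the proofs side by side. Compared with the polymatroid proof, we dispense with the auxiliary polytopes, the three lemmas on polymatroids and their intersections, and the cited theorem that a monotone submodular function can be recovered from its polymatroid.

The direct proof in \cite{hosseini} is already short, so the saving there is smaller. That proof first normalizes $f$ and builds a truncation gadget for each $B$. It then evaluates the gadget separately for $B=A$, for $A\not\subseteq B$ and for $A\subsetneq B$; in the last case $A=\emptyset$ needs its own check, since the gadget then outputs $0$ rather than $f(B)$. Inequality~\eqref{eq:key} replaces all of these steps. It also represents non-normalized functions as they stand, and shows that the theorem holds for affine branches alone.

One could instead start from the decomposition into maxima in \cite{dubois}. A self-contained proof along that route must establish the decomposition and then rewrite each maximum as a DSF, for instance by sorting its weights and telescoping. Affine branches need no rewriting.

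\begin{table}[h]
\centering
\small
\begin{tabular}{|l|l|l|l|}
\hline
Proof & Monotone functions covered & Truncation units & Verification \\
\hline
\cite[Theorem 3.9]{hosseini} & normalized submodular & one per subset & polymatroids \\
\cite[Theorem 3.11]{hosseini} & normalized & one per subset & case analysis \\
Theorem~\ref{thm:main} & all & none & inequality \eqref{eq:key} \\
Corollary~\ref{cor:nobias} (no biases) & normalized & one, shared & \eqref{eq:key} and the value at $\emptyset$ \\
\hline
\end{tabular}
\caption{Proofs that monotone functions are EDSFs. Each uses $2^n$ branches.}
\label{tab:compare}
\end{table}

One may ask whether the construction can be stripped further. The shared unit of Corollary~\ref{cor:nobias} cannot be dropped, and no construction can improve on our $2^n$ branches by more than a factor $O(\sqrt n)$ in the worst case.

\begin{proposition}
Let $n\ge2$ and $k=\lfloor n/2\rfloor$.
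\begin{enumerate}
\item The function $\min\{|A|,1\}$ is not a minimum of DSFs with zero biases and linear activations.
\item Let $f(A)=1$ for $|A|>k$ and $f(A)=0$ otherwise. Every EDSF representation of $f$ has at least $\binom nk$ branches, whatever their depth.
\end{enumerate}
\end{proposition}

\begin{proof}
For the first part, such DSFs are modular. A minimum $h$ of modular functions satisfies $h(\{i,j\})\ge h(\{i\})+h(\{j\})$ for $i\ne j$, and $\min\{|A|,1\}$ does not.

For the second part, a concave $\phi$ with $\phi(0)=0$ satisfies $\phi(s+t)\le\phi(s)+\phi(t)$. By induction on the layers, every DSF $g$ therefore satisfies $g(A\cup A')\le g(A)+g(A')$. Each $k$-element set is a zero of some branch. If one branch $g$ vanished on two distinct $k$-element sets $A$ and $A'$, we would have $1=f(A\cup A')\le g(A\cup A')\le0$, which is impossible.
\end{proof}

\section{Conclusions}

The equality between EDSFs and monotone set functions rests on the inequality $f(A)\le f(B)+w(A\setminus B)$, which is tight at $B=A$. Depth and concave activations may make the representation of a particular function smaller or easier to learn, but the minimum of affine branches already represents every monotone set function.

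\section*{Broader Impact}

This work simplifies the proof of a known theorem, and we foresee no direct societal effect.

\end{document}
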